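# Optimal exponents for robust optimization under ergodic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a convex robust program in the unit ball of an infinite dimensional separable Banach space can be approximated from $n$ constraints sampled along a stationary ergodic orbit. The error is the expectation of the larger of the excess cost and the distance to the next constraint. It is taken in the worst case over feasible programs, with no mixing rate assumed. If the space is not superreflexive, no rule does better than ignoring the sample. Otherwise, let $q$ be the infimum of the power types of its equivalent uniformly convex norms. The optimal exponent is then $1/q$ for feasibility problems and $2/(2q+1)$ for a linear objective of norm one. In Hilbert space the exact orders are $n^{-1/2}$ and $n^{-2/5}$. The lower bounds have absolute constants and hold for every $n$ and every nonatomic ergodic system.

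*Key words and phrases.* Robust optimization, essential intersection, ergodic sampling, superreflexivity, martingales, minimax rates.

## 1. Introduction

Let $\Gamma$ be a random closed convex subset of the unit ball of a separable Banach space $E$, and let $h$ be a convex $1$-Lipschitz function. We consider the robust program

$$\text{minimize } h(x)\quad\text{subject to}\quad x\in\wedge(\Gamma):=\{x: x\in\Gamma(\omega)\ \text{a.s.}\},\tag{1.1}$$

assume that it is feasible, and denote its value by $v$. One observes $\Gamma_i=\Gamma\circ T^i$ for $0\le i<n$, where $T$ is measure-preserving and ergodic.

Hess, Seri and Choirat [6] showed that the essential intersection $\wedge(\Gamma)$ is almost surely $\bigcap_i\Gamma_i$. Under compactness and uniqueness hypotheses, they deduced that the solutions of the sampled programs converge to the solution of (1.1). Their results give no rate. They take the same form in every separable Banach space, and for ergodic as for independent samples. Our aim is to find how far they can be made quantitative.

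The distance from an estimate $\hat x$ to $\wedge(\Gamma)$ admits no uniform rate (Remark 2.3). We therefore test $\hat x$ against the next constraint, through the error

$$\mathbb E\max\{h(\hat x)-v,\ d(\hat x,\Gamma_n)\}.\tag{1.2}$$

If $E$ is not superreflexive, the minimax error equals $1$ for every $n$. Suppose instead that $E$ is superreflexive and infinite dimensional, with convexity index $q$ (Section 2). We prove that the minimax error is $n^{-\alpha+o(1)}$, with the following exponents.

| Problem | $\alpha$ | Exact order in Hilbert space |
|---|---|---|
| Feasibility ($h=0$) | $1/q$ | $n^{-1/2}$ |
| Linear objective of norm one | $2/(2q+1)$ | $n^{-2/5}$ |
| The same, for rules that always satisfy $h(\hat x)\le v$ | $1/(q+1)$ | $n^{-1/3}$ |

The last lower bound applies to solutions of sampled programs and to their averages, so these cannot attain the optimal exponent. With independent samples in Hilbert space, such averages attain $n^{-1/2}$ (Section 5.3). Thus the geometry, the objective and the dependence all affect the rate.

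Pérez-Aros [14] proved ergodic consistency results for nonconvex programs. Finite-sample bounds were obtained by Calafiore and Campi [3] for independent samples in finite dimension, and were studied by Lauer [10] for dependent samples under a VC hypothesis. Our upper bound for $h=0$ is a telescoping argument familiar from projection methods (see, e.g., [13]).

The closest earlier work is in online learning. Sridharan and Tewari [20] related regret in a Banach space to martingale type, but their adversary need not keep a common feasible point. The chaining bounds of [17, 2] connect martingales with trees having a margin, and offer another approach to the case $h=0$. For Euclidean online optimization with adversarial constraints, Sinha and Vaze [18] obtain average regret and violation of order $n^{-1/2}$, up to logarithms. There, a cost below the optimum at one time offsets a cost above it at another, which (1.2) does not allow. To our knowledge, the sharp exponents in the last two rows are new even in Hilbert space.

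Section 2 fixes the setting. Section 3 constructs unpredictable functionals with a common margin. Section 4 uses them to prove the lower bounds, which are our main result. Section 5 gives matching rules and treats the last row of the table.

## 2. Definitions and preliminaries

Throughout, $(\Omega,\mathcal A,\mathbb P)$ is a fixed complete nonatomic probability space and $T$ is an ergodic measure-preserving transformation. The Banach space $E$ is real, separable and infinite dimensional. The closed unit balls of $E$ and $E^*$ are $B$ and $B^*$.

A random set $\Gamma$ is *admissible* if it is graph-measurable, its values are nonempty closed convex subsets of $B$, and $\wedge(\Gamma)\ne\emptyset$. An *objective* is a convex $1$-Lipschitz function $h:E\to\mathbb R$.

A *rule of order $n\ge1$* is a map $\xi$ from $n$-tuples of nonempty closed convex subsets of $B$ to $E$, such that $\hat x=\xi(\Gamma_0,\dots,\Gamma_{n-1})$ is measurable for every admissible $\Gamma$. It may depend on $h$ and on the dynamical system, but not on $\Gamma$. We write $\operatorname{err}(\xi,\Gamma)$ for (1.2) and set

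$$R_n(h)=\inf_\xi\ \sup_{\Gamma\text{ admissible}}\operatorname{err}(\xi,\Gamma).$$

The rule $\xi=0$ shows that $R_n(h)\le1$. Replacing every output of norm greater than $3$ by $0$ does not increase the error. In lower bounds we may therefore assume $\|\xi\|\le3$.

For $r\ge2$, we call $E$ *$r$-convexifiable* if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^r$ for some $c>0$. The *convexity index* $q=q(E)\in[2,\infty]$ is the infimum of such $r$. We use the convention $1/\infty=0$ and the following known facts (see [15] and, for (b), also [1]).

**Theorem 2.1.** (a) *$E$ is superreflexive if and only if $q(E)<\infty$. In that case $E$ is reflexive.*

(b) *$E$ is $r$-convexifiable if and only if the $r$-th power $U$ of some equivalent norm satisfies*

$$U\Big(\frac{x+y}2\Big)+\|x-y\|^r\le\frac{U(x)+U(y)}2\qquad x,y\in E.\tag{2.1}$$

Taking an $\ell_r$-sum with $\mathbb R$ in (b) shows that a closed hyperplane of $E$ has the same index as $E$.

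The dynamics enters the lower bounds through a form of Rokhlin's lemma.

**Lemma 2.2.** *Let $\ell,n\ge1$ and $0<\lambda'<\lambda<1$. There is a measurable map $\nu:\Omega\to(\mathbb Z/\ell\mathbb Z)\cup\{*\}$ such that $\mathbb P(\nu\ne *)=\lambda$ and, for each $i\in\mathbb Z/\ell\mathbb Z$,*

$$\mathbb P\big(\nu\circ T^t=i+t\ \text{ for } 0\le t\le n\big)\ge\lambda'/\ell.$$

*Proof.* Take $A$ of small positive measure. By ergodicity, $\tau(\omega)=\min\{t\ge0:T^t\omega\in A\}$ is almost surely finite. The law of $T^{\tau(\omega)}\omega$ is absolutely continuous with respect to $\mathbb P$, hence nonatomic, so it gives mass $\lambda$ to some set $A'$.

Put $\nu=-\tau \bmod \ell$ where $T^{\tau(\omega)}\omega\in A'$, and $\nu=*$ elsewhere. Outside $A$ we have $\nu\circ T=\nu+1$, with $*+1=*$. Hence $\mathbb P(\nu=i)$ and $\mathbb P(\nu=i+1)$ differ by at most $\mathbb P(A)$. The probability in the statement is thus at least $\lambda/\ell-(\ell+n)\mathbb P(A)$. □

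**Remark 2.3** (The choice of criterion). Take $\ell=1$, $\lambda=1/2$, $\lambda'=1/3$, a unit vector $u$ and a sign $\sigma$. Let $\Gamma=\{\sigma u\}$ where $\nu=*$, and $\Gamma=B$ elsewhere. With probability at least $1/3$, a rule sees only copies of $B$. For one of the signs, its mean distance to $\wedge(\Gamma)$ is therefore at least $1/3$, and its mean distance to an independent copy of $\Gamma$ is at least $1/6$. Neither quantity has a uniform rate.

## 3. Unpredictable functionals with a common margin

The next result supplies half-spaces that have a common point, although each is likely to miss, by a definite margin, any point chosen from knowledge of its predecessors.

**Theorem 3.1.** *Let $m\ge1$, $\eta>0$ and $0<\theta<(1-1/q)m^{-1/q}$. There is a random vector $(X,g_1,\dots,g_m)$, taking finitely many values in $B\times(B^*)^m$, such that for each $j$:*

(a) *$g_j(X)\ge\theta$;*

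(b) *$\mathbb E|g_j(y)|\le\eta$ whenever $y$ is a $B$-valued function of $(g_1,\dots,g_{j-1})$.*

For $q=\infty$ this is a probabilistic form of a characterization of James [7]. The use of extremal lengths and blocks in the proof comes from Maurey and Pisier [11]. Their theorem on $\ell_r^m$-subspaces does not suffice here, since a space of type $2$ can have $q=\infty$ [8].

Define

$$a_N=\sup\ \mathbb E\Big\|\sum_{t=1}^N\big(f_t-\mathbb E(f_t\mid\mathcal F_{t-1})\big)\Big\|\le2N.$$

The supremum is over finite probability spaces, filtrations $(\mathcal F_t)_{0\le t\le N}$ and adapted $B^*$-valued sequences $(f_t)$. The field $\mathcal F_0$ need not be trivial.

The first lemma is a version of Pisier's renorming argument [15].

**Lemma 3.2.** *If $r\ge2$ and $a_N\le AN^{1-1/r}$ for all $N$, then $q\le r$.*

*Proof.* Let $Y_t=Y_0+\sum_{i\le t}\varepsilon_iw_i$ be a finite dyadic martingale in $B$, with independent signs $\varepsilon_i$ and predictable vectors $w_i$. For $0<\delta<1$, let $N_\delta$ count the indices with $\|w_i\|>\delta$.

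At the first $k$ such indices, choose predictable norming functionals $\varphi_i$ for $w_i$. Listed in order and completed by zeros, the $\varepsilon_i\varphi_i$ form a martingale difference sequence of length $k$. Pairing its sum with the final value of $Y$ gives

$$\delta k\,\mathbb P(N_\delta\ge k)\le a_k.$$

For $k=\lceil(2A/\delta)^r\rceil$, this probability is at most $1/2$. Restarting the martingale after every $k$ such indices gives $\mathbb P(N_\delta\ge jk)\le2^{-j}$, whence $\mathbb EN_\delta\le2k$. For any $s>r$, it follows that

$$\mathbb E\sum_i\|w_i\|^s=\int_0^1s\delta^{s-1}\,\mathbb EN_\delta\,d\delta$$

is bounded independently of $Y$.

Let $W(x)$ be the supremum of this expectation over such martingales starting at $x\in B$, and let $V=W(0)-W$. Then $V$ is bounded and even. Joining two martingales by an initial step gives

$$V\Big(\frac{x+y}2\Big)+\Big\|\frac{x-y}2\Big\|^s\le\frac{V(x)+V(y)}2.$$

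In particular $V(x)\ge\|x\|^s$. Being bounded and midpoint convex, $V$ is convex and $L$-Lipschitz on $\frac34B$ for some $L\ge1$. So $D=\{V\le2^{-s}\}\subseteq\frac12B$ is the unit ball of an equivalent norm.

If $x,y\in D$ and $t=\|(x-y)/2\|^s/L$, the last display and the Lipschitz bound give $(1+t)(x+y)/2\in D$. Hence $E$ is $s$-convexifiable for every $s>r$. □

The second lemma is a tail bound above the extremal mean. Related inequalities appear in [16].

**Lemma 3.3.** *Let $(f_t)$ be as in the definition of $a_N$, let $I\subseteq\{1,\dots,N\}$, and put $S_I=\sum_{t\in I}(f_t-\mathbb E(f_t\mid\mathcal F_{t-1}))$. Then*

$$\mathbb P\big(\|S_I\|\ge a_{|I|}+u\big)\le|I|/u^2\qquad u>0.$$

*Proof.* If $I=\{t_1<\dots<t_k\}$, pass to the filtration $\mathcal F_{t_1-1},\dots,\mathcal F_{t_k-1},\mathcal F_N$. We may thus assume $I=\{1,\dots,N\}$.

Suppose the event $D$ in question has positive probability. Put $\mathbb Q=\mathbb P(\cdot\mid D)$ and $L_t=\mathbb P(D\mid\mathcal F_t)/\mathbb P(D)$. Where $L_{t-1}>0$,

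$$\mathbb E_{\mathbb Q}(f_t\mid\mathcal F_{t-1})-\mathbb E(f_t\mid\mathcal F_{t-1})=\frac{\mathbb E\big((L_t-L_{t-1})f_t\mid\mathcal F_{t-1}\big)}{L_{t-1}}.$$

The $\mathbb Q$-mean of the norm of this vector is at most $\mathbb E|L_t-L_{t-1}|$. Apply the definition of $a_N$ under $\mathbb Q$, and then the orthogonality of the increments of $(L_t)$:

$$a_N+u\le\mathbb E_{\mathbb Q}\|S_I\|\le a_N+\sum_t\mathbb E|L_t-L_{t-1}|\le a_N+\sqrt{N/\mathbb P(D)}.\qquad\square$$

*Proof of Theorem 3.1.* Suppose first that $q>2$. Choose $r\in(2,q)$ with $\theta<m^{-1/r}/p$, where $1/p=1-1/r$. By Lemma 3.2, $a_N/N^{1/p}$ is unbounded. Let $N\to\infty$ through the indices at which this ratio reaches a new maximum. Since $p<2$,

$$a_k\le a_N(k/N)^{1/p}\quad(k\le N),\qquad a_N/\sqrt N\to\infty.\tag{3.1}$$

Choose $(f_t)$ whose full centred sum $S$ satisfies $\mathbb E\|S\|\ge a_N-1$. Integrating Lemma 3.3 gives $\mathbb E(\|S\|-a_N)^+\le2\sqrt N$. Therefore

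$$\mathbb E(a_N-\|S\|)^+\le1+2\sqrt N.\tag{3.2}$$

Let $G_1,\dots,G_m$ be the centred sums over the first $m$ consecutive blocks of length $\lfloor N/m\rfloor$. Fix a small $\gamma>0$. Let $D$ be the event that $\|S\|>(1-\gamma)a_N$ and that, for every $j$,

$$\|G_j\|\le(m^{-1/p}+\gamma)a_N,\qquad\|S-G_j\|\le\big((1-1/m)^{1/p}+\gamma\big)a_N.$$

By Lemma 3.3, (3.1) and (3.2), $\mathbb P(D)\ge1/2$ for large $N$.

Put $g_j=G_j/((m^{-1/p}+\gamma)a_N)$. On $D$, choose $X\in B$ with $S(X)\ge(1-\gamma)a_N$. We have $G_j(X)\ge S(X)-\|S-G_j\|$ and $(1-1/m)^{1/p}\le1-1/(pm)$. Hence, on $D$,

$$g_j\in B^*,\qquad g_j(X)\ge\frac{1/(pm)-2\gamma}{m^{-1/p}+\gamma}\ge\theta,$$

provided $\gamma$ was chosen small enough.

If $y$ is as in (b), it is determined before the $j$-th block begins. Then $G_j(y)$ is a sum of at most $N$ scalar martingale differences of variance at most $1$. Consequently

$$\mathbb E\big(|g_j(y)|\ \big|\ D\big)\le2m^{1/p}\sqrt N/a_N\le\eta$$

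for large $N$, uniformly in $y$. The law of $(X,g_1,\dots,g_m)$ conditioned on $D$ has the required properties.

Now let $q=2$, and take an integer $k\ge\eta^{-2}$. Dvoretzky's theorem [5] gives $e_{ji}\in E^*$, for $j\le m$ and $i\le k$, such that

$$\tfrac12\|c\|_2\le\Big\|\sum c_{ji}e_{ji}\Big\|\le\|c\|_2$$

for all real arrays $c$. Choose the $g_j$ independently, with $g_j$ uniform on $\{e_{j1},\dots,e_{jk}\}$. Since $\sum_i|e_{ji}(y)|\le\sqrt k$ on $B$, (b) holds.

The adjoint of $x\mapsto(g_j(x))_j\in\ell_2^m$ is bounded below by $1/2$. The image of $B$ therefore contains the open ball of radius $1/2$, and in particular $(\theta,\dots,\theta)$. This provides $X$. □

## 4. Lower bounds

### 4.1. Statement of the main result

**Theorem 4.1.** *In the setting of Section 2, the following hold for every $n\ge1$.*

(i) *If $E$ is not superreflexive, then $R_n(h)=1$ for every objective $h$.*

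(ii) *If $E$ is superreflexive, then $R_n(0)\ge\frac14n^{-1/q}$.*

(iii) *If $E$ is superreflexive and $h\in E^*$ has norm one, then $R_n(h)\ge\frac1{80}n^{-2/(2q+1)}$.*

*These statements remain true if $\Gamma$ is required to take finitely many values, all compact, and $\wedge(\Gamma)$ is required to be a singleton.*

The hard programs thus satisfy all the hypotheses of [6, Theorem 5.3], the constraint function being the convex indicator of $\Gamma$.

**Example 4.2.** For $1<p<\infty$, the spaces $\ell_p$ and $L_p[0,1]$ have index $q=\max(2,p)$ and are $q$-convexifiable. Theorem 5.1 below then shows that (ii) and (iii) give the exact orders. For $\ell_1$, $L_1[0,1]$ and $C[0,1]$, statement (i) applies.

### 4.2. Proof of Theorem 4.1

*Step 1: reduction to periodic sequences.* A *letter* is a closed half-space or $E$ itself. A *word* of length $\ell$ is a family of letters $(H_i)$ indexed by $\mathbb Z/\ell\mathbb Z$. Given a map $\zeta$ from $n$-tuples of letters to $E$, put $y_i=\zeta(H_{i-n},\dots,H_{i-1})$. The *total loss* at a point $x$ is

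$$\sum_i\max\{h(y_i)-h(x),\ d(y_i,H_i)\}.$$

Say that $\rho>0$ is *forced* if, for every $b>0$, there is a finite set $F\subseteq B$ with the following property. For every $\zeta$ with values in $bB$, some word has total loss at least $\rho$ times its length at some $x\in F\cap\bigcap_iH_i$.

We claim that $R_n(h)\ge\rho$ whenever $\rho$ is forced. Take $b=3$ and $K=\operatorname{conv}F$. Given a rule $\xi$ bounded by $3$, define $\zeta$ by intersecting each letter with $K$ and applying $\xi$. If one of these sets is empty, let $\zeta=0$.

Choose the word and the point $x$ for this $\zeta$, and take $\nu$ from Lemma 2.2. Set $\Gamma=H_\nu\cap K$ where $\nu\ne *$, and $\Gamma=\{x\}$ elsewhere. Then $\wedge(\Gamma)=\{x\}$ and $\operatorname{err}(\xi,\Gamma)\ge\lambda'\rho$. Letting $\lambda'\to1$ proves the claim, within the restricted class of the theorem.

*Step 2: proof of (i) and (ii).* Take $(X,g_1,\dots,g_m)$ from Theorem 3.1, and let $F$ be the set of values of $X$. Consider the word made of $n$ copies of $E$ followed by the half-spaces $\{g_j\ge\theta\}$, $1\le j\le m$. All its letters contain $X$.

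The output $y_j$ tested against the $j$-th half-space is a function of $g_1,\dots,g_{j-1}$. Its distance to that half-space is at least $\theta-g_j(y_j)$. So some outcome has total loss at least $m(\theta-b\eta)$. For any objective, every positive

$$\rho<\Big(1-\frac1q\Big)\frac{m^{1-1/q}}{m+n}$$

is therefore forced. Taking $m=n$ proves (ii). If $q=\infty$, letting $m\to\infty$ proves (i).

*Step 3: a sequence of rising values.* We run independent copies of this construction at increasing levels of $h$. A rule can escape the current copy by moving up one level, but it cannot tell whether the current level is the last.

Let $q<\infty$ and let $h\in E^*$ have norm one. Choose a unit vector $e$ with $h(e)=1$. Put $Z=\ker h$ and $Px=x-h(x)e$, so that $\|P\|\le2$. Fix integers $J,m\ge1$ and a number $\theta>0$ satisfying

$$\theta<\tfrac12m^{-1/q},\qquad\theta J\le1,\qquad Jm\ge n.\tag{4.1}$$

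Let $(X_k,g_{k1},\dots,g_{km})$, $1\le k\le J$, be independent copies of the vector given by Theorem 3.1 in $Z$. Define

$$c_k=\frac kJ-\frac12,\qquad x_k=\frac12X_k+c_ke\in B,$$

$$H_{kj}=\big\{x:\ g_{kj}(Px)+\theta J\,(h(x)-c_k)\ge\theta/2\big\}.$$

Let $F$ consist of all possible values of the $x_k$. For $1\le\kappa\le J$, the word $\mathcal W_\kappa$ consists of $n$ copies of $E$, followed by the $H_{kj}$ with $k\le\kappa$ in lexicographic order.

Fix $\zeta$ with values in $bB$. The output $y_{kj}$ tested against $H_{kj}$ is the same in all words with $\kappa\ge k$. It depends only on the earlier copies and on $g_{k1},\dots,g_{k,j-1}$. Independence and Theorem 3.1(b) give

$$\mathbb E|g_{kj}(Py_{kj})|\le2b\eta,\qquad\mathbb E|g_{kj}(X_l)|\le\eta\quad(l>k).$$

Choose $\eta$ small in terms of $b,J,m,\theta$. By Markov's inequality and a union bound, some outcome satisfies

$$|g_{kj}(Py_{kj})|\le\theta/10,\qquad|g_{kj}(X_l)|\le\theta\quad(l>k)$$

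for all indices. Fix such an outcome.

We have $x_k\in H_{kj}$ by Theorem 3.1(a). For $l>k$, the expression defining $H_{kj}$ is at least $-\theta/2+\theta$ at $x_l$. Hence $x_\kappa$ belongs to every letter of $\mathcal W_\kappa$, and $h(x_\kappa)=c_\kappa$.

Put $d_{kj}=d(y_{kj},H_{kj})$ and $s_{kj}=(h(y_{kj})-c_k)^+$. The functional defining $H_{kj}$ has norm at most $3$, so

$$3d_{kj}+\theta J\,s_{kj}\ge\frac\theta2-\frac\theta{10}=\frac{2\theta}5.\tag{4.2}$$

*Step 4: proof of (iii).* Take

$$J=\lfloor n^{1/(2q+1)}\rfloor,\qquad m=\lceil n/J\rceil,\qquad\theta=\tfrac14n^{-2/(2q+1)}.$$

Then $m\le3n^{2q/(2q+1)}$ and $\theta J^2\le1$. Since $3^{-1/q}>1/2$, the conditions (4.1) hold.

Let $\Lambda$ be the largest, over $\kappa$, of the total losses of $\mathcal W_\kappa$ at $x_\kappa$. The word $\mathcal W_J$ shows that $\sum_{k,j}d_{kj}\le\Lambda$. For each $k$, the word $\mathcal W_k$ shows that $\sum_js_{kj}\le\Lambda$. Summing (4.2), we obtain

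$$\frac{2\theta Jm}5\le(3+\theta J^2)\Lambda\le4\Lambda.$$

Each word has length at most $n+Jm\le2Jm$. Thus $\theta/20$ is forced, which proves (iii). □

### 4.3. Lower bounds for a single program

The hard program in Theorem 4.1 depends on $n$. One program can serve for infinitely many $n$, at the price of an arbitrarily slowly vanishing factor. The construction follows the idea behind slow convergence in the ergodic theorem [9].

**Corollary 4.3.** *Let $h=0$ and $\alpha=1/q$. Alternatively, let $q<\infty$, let $h\in E^*$ have norm one, and let $\alpha=2/(2q+1)$. Given rules $\xi_n$ of order $n$ and positive numbers $\varepsilon_n\to0$, there is an admissible $\Gamma$, with all values in one compact set, such that*

$$\operatorname{err}(\xi_n,\Gamma)\ge\varepsilon_nn^{-\alpha}\quad\text{for infinitely many }n.$$

*Proof.* Assume $\|\xi_n\|\le3$. By Steps 2 and 4, $\rho_n=n^{-\alpha}/80$ is forced at order $n$. Starting with $\lambda_1=1/2$, choose increasing integers $n_k$ and numbers $\lambda_k$ such that

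$$\varepsilon_{n_k}\le\frac{\lambda_k^2}{320},\qquad\lambda_{k+1}=\frac{\lambda_k^2\rho_{n_k}}{100(n_k+1)}.$$

Put $\delta_k=\sum_{j>k}\lambda_j\le2\lambda_{k+1}$. Let $F_k$ be the finite set of Step 1 for order $n_k$ and $b=4/\lambda_k$. The closed convex hull $K$ of $\sum_k\lambda_kF_k$ is a compact subset of $B$.

Suppose that $x_j\in F_j$ has been chosen for $j<k$. Put $z_k=\sum_{j<k}\lambda_jx_j$ and

$$\Phi_k(H)=\{x\in K:d(x,z_k+\lambda_kH)\le\delta_k\}.$$

Define $\zeta$ by applying $\Phi_k$ to each letter, then $\xi_{n_k}$, then $y\mapsto(y-z_k)/\lambda_k$. Again let $\zeta=0$ if a set is empty. Since $\rho_{n_k}$ is forced, we obtain a word $(H_i^k)$ and a point $x_k\in F_k$.

The point $\bar x=\sum_k\lambda_kx_k$ lies in every $\Phi_k(H_i^k)$. On the periodic sequence $(\Phi_k(H^k_i))_i$, the mean loss of $\xi_{n_k}$ at $\bar x$ is at least

$$\lambda_k\rho_{n_k}-\delta_k\ge\tfrac34\lambda_k\rho_{n_k},$$

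and each individual loss is at most $4$.

Take $\nu_k$ from Lemma 2.2 for this word, with $n=n_k$, $\lambda=\lambda_k$ and $\lambda'=\lambda_k/2$. Almost surely, only finitely many $\nu_k$ differ from $*$. Set $\Gamma=\Phi_k(H^k_{\nu_k})$ for the largest such $k$, and $\Gamma=K$ if there is no largest one. Then $\bar x\in\wedge(\Gamma)$, so $v\le h(\bar x)$.

The probability that a stage later than $k$ affects one of the times $0,\dots,n_k$ is at most $(n_k+1)\delta_k$. Hence

$$\operatorname{err}(\xi_{n_k},\Gamma)\ge\tfrac38\lambda_k^2\rho_{n_k}-4(n_k+1)\delta_k\ge\tfrac14\lambda_k^2\rho_{n_k}\ge\varepsilon_{n_k}n_k^{-\alpha}.\qquad\square$$

In a nonsuperreflexive space, convergence can therefore be arbitrarily slow for any sequence of rules, even with compact constraints.

## 5. Approximation results

### 5.1. Matching upper bounds

**Theorem 5.1.** *Suppose that $E$ is $r$-convexifiable. There is a constant $C$, depending only on $E$ and $r$, such that for all $n\ge1$ and all objectives $h$,*

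$$R_n(0)\le Cn^{-1/r},\qquad R_n(h)\le Cn^{-2/(2r+1)}.$$

Letting $r\downarrow q$ shows that the exponents in Theorem 4.1 are optimal. The proof rests on a deterministic lemma.

Take $U$ as in (2.1) and put $M=\sup_BU$. For a nonempty closed convex $D\subseteq B$, let $\pi(D)$ be the unique minimizer of $U$ on $D$. If $D'\subseteq D$ is another such set, the midpoint of $\pi(D)$ and $\pi(D')$ lies in $D$. So (2.1) gives

$$\|\pi(D)-\pi(D')\|^r\le U(\pi(D'))-U(\pi(D)).\tag{5.1}$$

**Lemma 5.2.** *Let $1\le J\le N$ be integers, and let $C_0,\dots,C_{N-1}$ be closed convex subsets of $B$ with a common point. Put $\Pi_t=B\cap\bigcap_{i<t}C_i$ and $v_t=\min_{\Pi_t}h$. One can choose $x_t$ as a function of $C_0,\dots,C_{t-1}$ so that*

$$\sum_{t<N}(h(x_t)-v_N)^+\le\frac{8N}{J^2},\qquad\sum_{t<N}d(x_t,C_t)^r\le9J(M+2^r).$$

*Proof.* Adding a constant to $h$, assume $v_0=0$. Then $(v_t)$ is nondecreasing and lies in $[0,2]$. The intervals of generation $k\ge0$ are

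$$\big[\,i2^{-k}/J,\ (i+1)2^{-k}/J\,\big),\qquad i=0,1,\dots$$

Each may be used at most $w_k=\lceil(3/2)^kN/J\rceil$ times, after which it is *exhausted*. At time $t$, use the interval of smallest generation that contains $v_t$ and is not exhausted. With $u_t$ its right endpoint, set

$$x_t=\pi\big(\Pi_t\cap\{h\le u_t\}\big).$$

If $h(x_t)>v_N$, then $v_t\le v_N<u_t$, so the interval used contains $v_N$. Only one interval in each generation does so. The first sum is therefore at most

$$\sum_kw_k\frac{2^{-k}}J\le\frac{2N}{J^2}\sum_k(3/4)^k=\frac{8N}{J^2}.$$

At most $3J$ intervals of generation $0$ are used. Any other interval is used only after its parent is exhausted. At most $N/w_k\le J(2/3)^k$ intervals of generation $k$ are exhausted, and each has two children. So at most $3J+6J=9J$ intervals are used.

Suppose one interval is used at times $t_1<\dots<t_a$. The corresponding sets $\Pi_{t_i}\cap\{h\le u_{t_i}\}$ decrease, and $x_{t_{i+1}}\in C_{t_i}$. By (5.1), the times $t_1,\dots,t_{a-1}$ contribute at most $M$ to the second sum. The last time contributes at most $2^r$. □

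*Proof of Theorem 5.1.* Put $N=n+1$ and write $x_t=\psi_t(C_0,\dots,C_{t-1})$, with the value $0$ on tuples having no common point. Define

$$\hat x=\frac1N\sum_{t=0}^n\psi_t(\Gamma_{n-t},\dots,\Gamma_{n-1}).\tag{5.2}$$

The minimal values and unique minimizers involved are measurable, by the projection and selection theorems [4, Chapter III]. Convexity and stationarity bound the error of $\hat x$ by

$$\frac1N\,\mathbb E\sum_{t=0}^n\max\{h(x_t)-v,\ d(x_t,\Gamma_t)\},\qquad x_t=\psi_t(\Gamma_0,\dots,\Gamma_{t-1}).$$

A minimizing sequence in $\wedge(\Gamma)$ lies almost surely in all the $\Gamma_i$, so $v_N\le v$. By Lemma 5.2 and Hölder's inequality, the error is at most

$$\frac8{J^2}+\Big(\frac{9J(M+2^r)}N\Big)^{1/r}.$$

Taking $J=\lfloor N^{1/(2r+1)}\rfloor$ proves the second bound.

For $h=0$, use $x_t=\pi(\Pi_t)$ instead. Then (5.1) gives $\sum_td(x_t,C_t)^r\le M$, and the error is at most $(M/N)^{1/r}$. □

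### 5.2. Rules that never exceed the value

Call a rule *optimistic* if $h(\hat x)\le v$ almost surely for every admissible $\Gamma$. Solutions of sampled programs are optimistic, as are averages of such solutions over subsamples.

**Theorem 5.3.** *Let $E$ be superreflexive and let $h\in E^*$ have norm one. Every optimistic rule $\xi$ of order $n$ satisfies*

$$\sup_\Gamma\operatorname{err}(\xi,\Gamma)\ge\tfrac1{60}n^{-1/(q+1)}.$$

*If $E$ is $r$-convexifiable, some optimistic rule has worst-case error at most $Cn^{-1/(r+1)}$, with $C$ depending only on $E$ and $r$.*

*Proof.* Let $e$ be as in Step 3 of Section 4.2. Replace outputs of norm greater than $3$ by $-e$. This keeps the rule optimistic and does not increase its error. Apply Step 3 to the map $\zeta$ of Step 1, with

$$J=\lfloor n^{1/(q+1)}\rfloor,\qquad m=\lceil n/J\rceil\le3n^{q/(q+1)},\qquad\theta=\tfrac14n^{-1/(q+1)}.$$

These parameters satisfy (4.1). Step 1 turns each $\mathcal W_k$ into a program of value $c_k$, in which every window of the word occurs with positive probability. Since the rule is optimistic, all $s_{kj}$ vanish.

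By (4.2), all $d_{kj}$ are at least $2\theta/15$. The mean loss on $\mathcal W_J$ is then at least $\theta/15$, and Step 1 gives the lower bound.

For the upper bound, run the procedure of Lemma 5.2 using only generation $0$, with no limit on the number of uses. The point (5.2) then satisfies $h(\hat x)\le v+1/J$ almost surely, and

$$\mathbb E\,d(\hat x,\Gamma_n)\le\big(3J(M+2^r)/N\big)^{1/r}.$$

Output $\hat x-e/J$, with $J=\lfloor N^{1/(r+1)}\rfloor$. □

### 5.3. Comparison with i.i.d. sequences

In Hilbert space, the orders $n^{-2/5}$ and $n^{-1/3}$ are caused by dependence. This follows from the known stability of averaging over subsamples [19] (see also [12]). We include the short argument for comparison.

Let $E$ be a Hilbert space and let $\Gamma_0,\dots,\Gamma_n$ be i.i.d. and admissible. For $I\subseteq\{0,\dots,n\}$, let $x_I$ be the minimizer of least norm of $h$ on $B\cap\bigcap_{i\in I}\Gamma_i$. Let $x_i^+$ and $x_i^-$ be the averages of $x_I$ over the sets that contain and omit $i$, respectively.

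Then $x_n^-$ depends only on the first $n$ constraints, $h(x_n^-)\le v$ almost surely, and $x_n^+\in\Gamma_n$. Bessel's inequality on the discrete cube gives $\sum_i\|x_i^+-x_i^-\|^2\le4$. By exchangeability, the error of $x_n^-$ is at most $2/\sqrt{n+1}$.

**Remark 5.4.** Theorem 4.1 applies even when $T$ is a Bernoulli shift, because $\Gamma$ may depend on many coordinates. The hard sequences are nearly periodic over long stretches. We make no claim about classes of sequences with a prescribed mixing rate.

## References

[1] K. Ball, E. A. Carlen and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), 463–482.

[2] A. Block, Y. Dagan and A. Rakhlin, *Majorizing measures, sequential complexities, and online learning*, Proc. COLT, 2021.

[3] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Math. Program. **102** (2005), 25–46.

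[4] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.

[5] A. Dvoretzky, *Some results on convex bodies and Banach spaces*, Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961, 123–160.

[6] C. Hess, R. Seri and C. Choirat, *Essential intersection and approximation results for robust optimization*, J. Nonlinear Convex Anal. **15** (2014).

[7] R. C. James, *Some self-dual properties of normed linear spaces*, Ann. of Math. Studies **69** (1972), 159–175.

[8] R. C. James, *Nonreflexive spaces of type 2*, Israel J. Math. **30** (1978), 1–13.

[9] U. Krengel, *On the speed of convergence in the ergodic theorem*, Monatsh. Math. **86** (1978), 3–6.

[10] F. Lauer, *Uniform risk bounds for learning with dependent data sequences*, arXiv:2303.11650.

[11] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. **58** (1976), 45–90.

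[12] O. Montasser, *Bagging robustly learns VC classes with linear sample complexity*, arXiv:2608.13514.

[13] A. Nedić, *Random algorithms for convex minimization problems*, Math. Program. **129** (2011), 225–253.

[14] P. Pérez-Aros, *Ergodic approach to robust optimization and infinite programming problems*, arXiv:1902.10325.

[15] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[16] A. Rakhlin and K. Sridharan, *On equivalence of martingale tail bounds and deterministic regret inequalities*, Proc. COLT, 2017.

[17] A. Rakhlin, K. Sridharan and A. Tewari, *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields **161** (2015), 111–153.

[18] A. Sinha and R. Vaze, *Optimal algorithms for online convex optimization with adversarial constraints*, Proc. NeurIPS, 2024.

[19] J. A. Soloff, R. F. Barber and R. Willett, *Stability via resampling: statistical problems beyond the real line*, arXiv:2405.09511.

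[20] K. Sridharan and A. Tewari, *Convex games in Banach spaces*, Proc. COLT, 2010.
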